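# Weakly Perturbed Tree Quantum Convolutional Neural Networks are Low-Bodied Across Their Whole Landscape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bermejo et al. showed that, in a tree Quantum Convolutional Neural Network (QCNN) whose gates are independent 2-designs, the average contribution of a Pauli string decays exponentially with its bodyness. For trained networks their evidence is numerical. We prove exponential decay at every point of the landscape, provided the gates carry an arbitrarily weak random perturbation or arbitrarily weak depolarizing noise. These two settings and the 2-design setting are instances of one condition with a parameter $\delta>0$. Under it, an explicit $k$-body observable reproduces the output on every input state with root-mean-square error at most $8(1-\delta)^L2^{-k/h}$. Here $L$ is the depth, and $h\le e^{32/\delta}$ for every number of qubits. For noisy networks the bound holds in operator norm, with no averaging. The scale $h=e^{\Theta(1/\delta)}$ is optimal. As a consequence, one set of local Pauli shadows gives a classical surrogate for the entire landscape of a noisy tree QCNN, and noiseless training with randomly perturbed updates can be simulated in polynomial time on any dataset.

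## I. Introduction

QCNNs [2] are among the few quantum learning models known to avoid barren plateaus [3]. This makes them a test case for the proposed link between trainability and classical simulability [4]. Bermejo et al. [1] traced their success to the low bodyness, or Pauli weight, of the operators they effectively measure. The main theorem of that work (Result 1, formalized as its Theorem 1) concerns a binary tree of independent 2-design gates. It shows that the average contribution of a given Pauli string decays exponentially with its bodyness. A trained network does not satisfy this hypothesis, and Ref. [1] treats training numerically.

Other guarantees have similar limitations. Angrisani et al. [5] bound the mean-square error of weight-$k$ truncation by $(2/3)^{k+1}$ on any architecture, but each layer must be invariant under random single-qubit Clifford gates. Patch surrogates [6] cover regions that shrink as the number of parameters grows. Guarantees for weak noise average over the gates [7–9] or over the inputs [10]. For fixed Clifford+T circuits, González-García et al. [11] need noise above a threshold set by the density of T gates. They also show that Pauli path truncation can diverge in the worst case. A recent account of simulable models [12] still assumes random initialization for QCNNs. We therefore ask: *Does a QCNN remain low-bodied when both its gates and its input are chosen adversarially?*

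Some assumption is needed, because an exact tree of CNOT gates measures an $n$-body parity. We show that, for the architecture of Theorem 1 in Ref. [1], any constant amount of noise or randomness suffices. Our theorem strengthens that of Ref. [1] in three ways.

1. It replaces the 2-design hypothesis by a condition that holds around every parameter setting.
2. It bounds the total contribution of all discarded strings, on every input state.
3. Its decay scale has the optimal dependence on the strength of the perturbation, up to a constant in the exponent.

## II. Framework

### A. Tree QCNNs

Place $n=2^L$ qubits at the leaves, or level $0$, of a complete binary tree. Each internal vertex $v$ carries a *node* $\mathcal N_v$. This is a channel from two qubits to one that is unital, meaning $\mathcal N_v(I/4)=I/2$. The tracing-out QCNN of Ref. [1] has nodes
$$\mathcal N_U(\rho)=\operatorname{Tr}_2[U\rho U^\dagger].$$
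Measurement-based pooling has the same form. Measuring the second qubit and applying $V_x$ to the first on outcome $x$ amounts to replacing $U$ by $(\sum_xV_x\otimes|x\rangle\langle x|)U$.

Let $\Phi$ be the channel of the whole tree, and let $O$ be one of the Pauli matrices $\sigma_1,\sigma_2,\sigma_3$ at the root. We write
$$f(\rho)=\operatorname{Tr}[\rho\,\Phi^\dagger(O)],\qquad \Phi^\dagger(O)=\sum_Pc_PP .$$
The bodyness $|P|$ is the number of non-identity factors of the Pauli string $P$. An operator is $k$-body if it is a combination of strings with $|P|\le k$.

### B. Smooth nodes

Let $\mathcal D_t$ be the linear map with $I\mapsto I$ and $\sigma_i\mapsto t\sigma_i$. It is depolarizing noise of rate $1-t$.

**Definition 1 (Smoothness).** Let $0<\delta<1$ and $t=1-\delta$. A random node $\mathcal N$ is *$\delta$-smooth* if
$$(\mathcal D_t^{-1}\otimes\mathcal D_t^{-1})\circ\mathbb E[\mathcal N\otimes\mathcal N]\tag{1}$$
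is completely positive (CP). A QCNN is $\delta$-smooth if its nodes are independent and $\delta$-smooth. They need not be identically distributed.

Appendix B verifies this condition in three settings.

- **Random initialization.** The node is $\mathcal N_U$ with $U$ drawn from a 2-design. Then $\delta=1-\sqrt{3/5}$.
- **Perturbed QCNNs.** The node is the noiseless channel $\mathcal N_U$ with $U=e^{i\eta H}V$. Here $V$ is any fixed gate, $0<\eta\le1$, and $H=\sum_{P\ne I}g_PP$ has 15 independent standard Gaussian coefficients. Then $\delta=c\eta^2$ for an absolute constant $c>0$.
- **Noisy QCNNs.** The node is $\mathcal D_{1-\gamma}\circ\mathcal N'$ for any fixed unital channel $\mathcal N'$. Then $\delta=\gamma$.

The last setting involves no randomness. It covers trained gates and gates shared across a layer.

## III. Low bodyness beyond random initialization

### A. Decay of high-bodyness contributions

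**Result 1 (Informal).** *In a $\delta$-smooth QCNN, $\mathbb E\,c_P^2\le(1-\delta)^{2(|P|-1)}$. Moreover, an explicit $k$-body truncation of $\Phi^\dagger(O)$ has root-mean-square error at most $8(1-\delta)^L2^{-k/h}$ on every input state, where $h\le e^{32/\delta}$.*

The first statement extends the conclusion of Ref. [1] to all smooth networks. The second does not follow by summing the first, since there are $3^k\binom nk$ strings of bodyness $k$.

We also prove that the output has root-mean-square size at most $(1-\delta)^L$. Noisy identity gates attain this value. The truncation error carries the same factor, so Result 1 is not explained by the decay of the signal.

The proof rests on one observation. Conjugating a node by the antiunitary spin flip gives another channel, with the same one-body terms and the opposite two-body terms. This lets us push depolarizing noise through any node without loss, so that noise accumulates toward the root. For comparison, general circuits of two-qubit unitaries are shown in Ref. [14] to forget their input above a noise threshold. The successful decoder for noisy binary trees in Ref. [15] passes extra classical bits along each edge.

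### B. Optimality

**Result 2 (Informal).** *Any approximation that uses only $k$-body marginals needs $h\ge e^{\Omega(1/\gamma)}$ for noisy QCNNs and $h\ge e^{\Omega(1/\eta^2)}$ for perturbed ones. Furthermore, keeping all strings with $|P|\le k$ can produce an error of $2^{\Omega(n)}$.*

The optimal scales are therefore $e^{\Theta(1/\gamma)}$ and $e^{\Theta(1/\eta^2)}$. The second statement explains why our truncation uses a coarse-grained version of bodyness.

### C. Locally-easy datasets

Ref. [1] calls a dataset *locally-easy* if low-bodyness expectation values suffice to classify it, and finds that the standard benchmarks have this property. For noisy tree QCNNs this is unavoidable. Suppose some parameter setting gives $y_if(\rho_i)\ge\mu>0$ on a dataset with labels $y_i=\pm1$. By Result 1, a single observable of bodyness $\lceil h\log_2(16/\mu)\rceil$ classifies the dataset with margin $\mu/2$.

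## IV. Classical simulation of the whole landscape

We use the access model of Refs. [1,4]. Copies of each input state are first measured in random single-qubit Pauli bases [13]. All later processing is classical.

**Result 3 (Informal).** *Fix the noise rate or perturbation strength.*

1. *For noisy QCNNs, $\operatorname{poly}(1/\varepsilon)\log n$ measurements of a state give, with high probability, an efficiently computable surrogate with error at most $\varepsilon(1-\gamma)^L$ at all parameter settings simultaneously.*
2. *A training run with polynomially many shots can be simulated in polynomial time, to inverse-polynomial total variation distance. This holds for any efficient optimizer on a noisy QCNN. It also holds for gradient descent on a noiseless QCNN whose gates are perturbed after each update.*

Neither statement makes an assumption about the dataset.

## V. Discussion

For tree QCNNs, low bodyness is a property of the whole landscape once the gates are slightly perturbed. There are three caveats.

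First, the polynomials in Result 3 have degree $e^{O(1/\delta)}$, so the guarantee is asymptotic. Result 2 shows that the corresponding growth of the bodyness is real. For 2-designs, Ref. [5] gives a much better numerical decay rate than ours, and our gain is in the hypothesis.

Second, we do not treat non-unital noise.

Third, the theorem does not extend to arbitrary wider nodes. Take a 5-ary tree whose nodes decode the five-qubit code [16] and then depolarize at rate $\gamma\le1/40$. On a logical basis state of the concatenated code, the error probabilities obey $p_0=0$ and $p_{l+1}\le10p_l^2+\gamma$. Hence $p_l\le2\gamma$ at every level. The network thus distinguishes two states whose marginals on fewer than $3^L$ qubits agree. Whether Result 1 holds for two-layer brickwork convolutions remains open.

# Appendices

## Appendix A: Proof of Result 1

Throughout, $t=1-\delta$. For a real random variable $\xi$ we write $\|\xi\|_{\rm rms}=(\mathbb E\,\xi^2)^{1/2}$.

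### 1. Coarse-grained bodyness

We first define a schedule that depends only on $\delta$. Set $y_0=2$ and $h_0=1$. Given $(y_l,h_l)$, let $y_l'=y_l(1+2t^ly_l)$ and
$$(y_{l+1},h_{l+1},K_{l+1})=\begin{cases}(y_l',\,h_l,\,1)&\text{if }y_l'\le4,\\(2,\,16h_l,\,8h_l)&\text{if }y_l'>4.\end{cases}\tag{A1}$$
We call the second case a *reset*. Since $2\le y_l\le4$, we have $y_l'\le y_l(1+8t^l)\le36$.

Each reset ends a stretch of levels over which $y$ has more than doubled. If there are $r$ resets, then $2^r\le\prod_l(1+8t^l)\le e^{8/\delta}$. Hence
$$h:=h_L=16^r\le e^{32/\delta}.$$

For a Pauli string $P$ on the leaves below $v$, define $\kappa_v(P)$ as follows. The identity has $\kappa_v=0$, and a non-identity Pauli at a leaf has $\kappa_v=1$. If $v$ is at level $l$ with children $a,b$, and $P=P_a\otimes P_b\neq I$, then
$$\kappa_v(P)=\max\{K_l,\ \kappa_a(P_a)+\kappa_b(P_b)\}.$$
Write $\kappa$ for the value at the root. By induction $\kappa(P)\ge|P|$, so
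$$R_k=\sum_{P:\,\kappa(P)\le k}c_PP$$
is $k$-body.

**Theorem 1.** *For every $\delta$-smooth QCNN of depth $L$, the following hold.*

*(i) Every $P\ne I$ satisfies $\mathbb E\,c_P^2\le t^{2g(P)}$. Here $g(P)\ge\max\{|P|-1,L\}$ is the number of internal vertices that have a leaf of the support of $P$ below them.*

*(ii) Every state $\rho$ satisfies $\|f(\rho)\|_{\rm rms}\le t^L$.*

*(iii) For every state $\rho$ and every $k\ge0$,*
$$\|f(\rho)-\operatorname{Tr}[\rho R_k]\|_{\rm rms}\le8\,t^L\,2^{-k/h}.$$
*In particular, every noisy QCNN satisfies $\|\Phi^\dagger(O)-R_k\|_\infty\le8t^L2^{-k/h}$.*

### 2. Pushing noise through a node

A *triple at $v$* is a list $X=(X_1,X_2,X_3)$ of bounded random Hermitian operators on the leaves below $v$. It may depend only on the nodes in the subtree rooted at $v$. Let $O_v$ be the triple obtained by evolving $(\sigma_1,\sigma_2,\sigma_3)$ backwards through that subtree. Thus $\Phi^\dagger(O)$ is a component of $O_{\rm root}$.

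Unitality makes $\mathcal N_v^\dagger(\sigma_i)$ traceless, so
$$\mathcal N_v^\dagger(\sigma_i)=\sum_j(A_{ij}\,\sigma_j\otimes I+B_{ij}\,I\otimes\sigma_j)+\sum_{j,m}T_{ijm}\,\sigma_j\otimes\sigma_m\tag{A2}$$
with real coefficients. For triples $X,Y$ at the children $a,b$ of $v$, define
$$\mathsf L(X,Y)_i=\sum_j(A_{ij}X_j\otimes I+B_{ij}I\otimes Y_j),\qquad \mathsf Q(X,Y)_i=\sum_{j,m}T_{ijm}X_j\otimes Y_m .$$
Then $O_v=(\mathsf L+\mathsf Q)(O_a,O_b)$, and all components of $O_v$ are traceless.

To a triple $X$ associate the linear map $\widehat X$ with $\widehat X(I)=I$ and $\widehat X(\sigma_i)=X_i$. Call $X$ *admissible* if $\mathbb E[\widehat X\otimes\widehat X]$ is CP. Let $\mathcal C_v$ be the convex hull of the admissible triples at $v$. The zero triple is admissible, and so is $O_v$ when $v$ is a leaf.

For admissible $X$, the map $\mathbb E[\widehat X\otimes\widehat X]$ is positive and preserves the identity. Hence $\mathbb E[X_i\otimes X_i]\le I$. Evaluating on $\rho\otimes\rho$ and using Minkowski's inequality gives
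$$\|\operatorname{Tr}[\rho X_i]\|_{\rm rms}\le1\qquad\text{for all }X\in\mathcal C_v\text{ and all states }\rho.\tag{A3}$$

**Lemma 1.** *If $X\in\mathcal C_a$, $Y\in\mathcal C_b$ and $s\in[-1,1]$, then $(\mathsf L+s\mathsf Q)(X,Y)\in t\,\mathcal C_v$. Consequently $O_v\in t^l\mathcal C_v$ for every $v$ at level $l$.*

*Proof.* The expression is affine in each of $X$, $Y$ and $s$ separately. We may therefore assume that $X,Y$ are admissible and $s=\pm1$.

Let $\Theta(M)=\sigma_2M^T\sigma_2$ be the spin flip. It fixes $I$ and negates each $\sigma_i$. Put
$$\mathcal N_+=\mathcal N_v,\qquad\mathcal N_-=\Theta\circ\mathcal N_v\circ(\Theta\otimes\Theta).$$
The coefficients of $\mathcal N_-$ in Eq. (A2) are $(A,B,-T)$.

Let $\Gamma_\pm$ be the map (1) for $\mathcal N_\pm$. By hypothesis $\Gamma_+$ is CP. Since $\Theta$ commutes with $\mathcal D_t$, we have $\Gamma_-=\Theta^{\otimes2}\circ\Gamma_+\circ\Theta^{\otimes4}$. Transposing the whole input and the whole output of a CP map replaces its Kraus operators by their complex conjugates. So $\Gamma_-$ is also CP.

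The triple $Z=t^{-1}(\mathsf L\pm\mathsf Q)(X,Y)$ satisfies
$$\widehat Z=(\widehat X\otimes\widehat Y)\circ\mathcal N_\pm^\dagger\circ\mathcal D_t^{-1}.$$
The objects $X$, $Y$ and $\mathcal N_v$ are independent. Up to the order of the tensor factors, it follows that
$$\mathbb E[\widehat Z\otimes\widehat Z]=\big(\mathbb E[\widehat X\otimes\widehat X]\otimes\mathbb E[\widehat Y\otimes\widehat Y]\big)\circ\Gamma_\pm^\dagger .$$
This map is CP, so $Z$ is admissible.

The last claim follows by induction. If $O_a=sX$ and $O_b=sY$ with $s=t^{l-1}$, $X\in\mathcal C_a$ and $Y\in\mathcal C_b$, then $O_v=s(\mathsf L+s\mathsf Q)(X,Y)\in st\,\mathcal C_v$. ∎

The difference set $\mathcal C_v-\mathcal C_v$ is convex and symmetric, and it contains $\mathcal C_v$. Its gauge
$$\|X\|_*=\inf\{x>0:X\in x(\mathcal C_v-\mathcal C_v)\}$$
is therefore homogeneous and obeys the triangle inequality. Lemma 1 and Eq. (A3) give, for $v$ at level $l$,
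$$\|O_v\|_*\le t^l,\qquad\|\operatorname{Tr}[\rho X_i]\|_{\rm rms}\le2\|X\|_*.\tag{A4}$$

**Lemma 2.** *For triples $X,Y$ of finite gauge,*
$$\|\mathsf L(X,Y)\|_*\le t\max\{\|X\|_*,\|Y\|_*\},\qquad\|\mathsf Q(X,Y)\|_*\le2t\,\|X\|_*\|Y\|_*.$$

*Proof.* For any $x>\|X\|_*$ and $y>\|Y\|_*$, write $X=x(X^+-X^-)$ and $Y=y(Y^+-Y^-)$ with $X^\pm\in\mathcal C_a$ and $Y^\pm\in\mathcal C_b$.

For the first bound take $x=y$. Then
$$\mathsf L(X,Y)=x\big[\mathsf L(X^+,Y^+)-\mathsf L(X^-,Y^-)\big],$$
and both terms in the bracket lie in $t\,\mathcal C_v$ by Lemma 1 with $s=0$.

For the second bound, write $\mathsf Q=\frac12[(\mathsf L+\mathsf Q)-(\mathsf L-\mathsf Q)]$. By Lemma 1, each of the four triples $\mathsf Q(X^\pm,Y^\pm)$ has gauge at most $t/2$. Bilinearity gives $\|\mathsf Q(X,Y)\|_*\le2txy$. ∎

The maximum in the first bound, in place of a sum, is what removes the dependence on $n$.

### 3. Proof of Theorem 1

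*Part (i).* Consider the vertices $v$ below which $P$ is not the identity. For each of them, let $w_v\in\mathbb R^3$ list the coefficients of the restriction of $P$ in the three components of $O_v$. At a leaf, $|w_v|=1$.

Condition on all nodes strictly below $v$. Suppose first that $P$ is non-trivial below both children. If $w_a$ or $w_b$ vanishes, so does $w_v$. Otherwise Eq. (A2) gives $w_v=|w_a||w_b|\,r$, where $r$ is the Bloch vector of $\mathcal N_v(\tau)$ for the state
$$\tau=\frac14\Big(I+\frac{w_a\cdot\sigma}{|w_a|}\otimes\frac{w_b\cdot\sigma}{|w_b|}\Big).$$
The operator $S=\sum_i\sigma_i\otimes\sigma_i$ has eigenvalues $1$ and $-3$, and $\Gamma_+$ is a channel. Averaging over $\mathcal N_v$ therefore gives
$$\mathbb E|r|^2=t^2\operatorname{Tr}[S\,\Gamma_+(\tau\otimes\tau)]\le t^2 .$$
By independence, $\mathbb E|w_v|^2\le t^2\,\mathbb E|w_a|^2\,\mathbb E|w_b|^2$.

If only one child is involved, say $a$, use $\tau=\frac14(I+|w_a|^{-1}w_a\cdot\sigma\otimes I)$ instead. This gives $\mathbb E|w_v|^2\le t^2\,\mathbb E|w_a|^2$. Each of the $g(P)$ vertices thus contributes a factor $t^2$.

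*Part (ii)* follows from Lemma 1 and Eq. (A3).

*Part (iii).* Let $O_v^{[j]}$ be the part of $O_v$ made of strings with $\kappa_v=j$, where $j\ge1$. Let $x_l(j)$ be the maximum of $\|O_v^{[j]}\|_*$ over the vertices at level $l$. We claim that
$$W_l:=\sum_j2^{j/h_l}x_l(j)\le y_lt^l.\tag{A5}$$
This holds at $l=0$, where only $j=1$ occurs and $x_0(1)\le1$.

Assume the claim at level $l$, and let $v$ be at level $l+1$. The part of $O_v$ with $\kappa_a+\kappa_b=j$ is
$$G_v^{[j]}=\mathsf L(O_a^{[j]},O_b^{[j]})+\sum_{i+i'=j}\mathsf Q(O_a^{[i]},O_b^{[i']}).\tag{A6}$$
Let $u(j)$ be the maximum of $\|G_v^{[j]}\|_*$ over this level. By Lemma 2,
$$\sum_j2^{j/h_l}u(j)\le t(W_l+2W_l^2)\le y_l'\,t^{l+1}.\tag{A7}$$
If there is no reset, then $O_v^{[j]}=G_v^{[j]}$, and Eq. (A7) is the claim at level $l+1$.

If there is a reset, put $K=8h_l$. Then $O_v^{[j]}=0$ for $j<K$, and $O_v^{[j]}=G_v^{[j]}$ for $j>K$. The remaining component is
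$$O_v^{[K]}=\sum_{j\le K}G_v^{[j]}=O_v-\sum_{j>K}G_v^{[j]}.\tag{A8}$$
The last expression and Eq. (A4) give
$$x_{l+1}(K)\le t^{l+1}+\sum_{j>K}u(j)\le t^{l+1}(1+2^{-8}y_l').$$
This component has weight $2^{K/h_{l+1}}=\sqrt2$. For $j>K$ the weights satisfy $2^{j/h_{l+1}}\le\sqrt2\cdot2^{-8}\,2^{j/h_l}$. Since $y_l'\le36$,
$$W_{l+1}\le\sqrt2\,t^{l+1}\Big(1+\frac{72}{256}\Big)<2t^{l+1}.$$
This proves Eq. (A5).

Finally, Eqs. (A4) and (A5) bound the truncation error by
$$2\sum_{j>k}x_L(j)\le2\cdot2^{-k/h}\,W_L\le8t^L2^{-k/h}.$$
For deterministic nodes, the supremum over $\rho$ is the operator norm. ∎

## Appendix B: Smoothness of the three models

**Lemma 3.** *The nodes of Sec. II B are $\delta$-smooth with the values of $\delta$ stated there.*

*Proof. Noisy nodes.* With $\delta=\gamma$, the map (1) is $\mathcal N'\otimes\mathcal N'$.

*2-designs.* The two-copy twirl measures the projectors onto the symmetric and antisymmetric subspaces of $\mathbb C^4\otimes\mathbb C^4$. It then prepares the corresponding normalized projector. After the partial traces, the prepared states are $\frac14(I+S/5)$ and $\frac14(I-S/3)$. The map $\mathcal D_t^{-1}\otimes\mathcal D_t^{-1}$ replaces $S$ by $S/t^2$. Both states remain positive when $t^2=3/5$.

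*Perturbed nodes.* Precomposing with a unitary channel preserves complete positivity, so take $V=I$. Let $\Omega(\rho)=\operatorname{Tr}[\rho]\,I/2$. Then $\mathcal D_t^{-1}\circ\mathcal N=t^{-1}(\mathcal N-\delta\Omega)$. Since $\Omega\otimes\Omega$ is CP, it suffices to show that
$$\mathbb E[\mathcal N\otimes\mathcal N-\delta\,\Omega\otimes\mathcal N-\delta\,\mathcal N\otimes\Omega]\tag{B1}$$
is CP.

We use Choi's criterion [17]. A map $\Lambda=\sum_\alpha\lambda_\alpha F_\alpha(\cdot)F_\alpha^\dagger$ with real $\lambda_\alpha$ is CP exactly when
$$q_\Lambda(M)=\sum_\alpha\lambda_\alpha|\operatorname{Tr}F_\alpha M|^2\ge0\quad\text{for all }M.$$
The form $q_\Lambda$ depends linearly on $\Lambda$.

Set $\sigma_0=I$, $s_0=1$ and $s_1=s_2=s_3=\eta$. Expand
$$H=\sum_{\mu=0}^3\sigma_\mu\otimes H_\mu,\qquad e^{i\eta H}=\sum_{\mu=0}^3s_\mu\,\sigma_\mu\otimes Z_\mu .$$
Then $\|Z_0\|\le1$ and $\|Z_j\|\le\|H\|$ for $j=1,2,3$. These matrices extend continuously to $\eta=0$, with $Z_0=I$ and $Z_j=iH_j$.

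The Kraus operators of $\mathcal N$ are $(I\otimes\langle r|)e^{i\eta H}$, and those of $\Omega$ are $\frac12\sigma_\mu\otimes\langle r|$, with $r\in\{0,1\}$. Listing the two retained qubits first, write a general $M$ as
$$M=\sum_{\mu,\nu}\frac{\sigma_\mu\otimes\sigma_\nu}{s_\mu s_\nu}\otimes|m_{\mu\nu}\rangle,\qquad m_{\mu\nu}\in\mathbb C^4.$$
Normalize it so that $\sum\|m_{\mu\nu}\|^2=1$. Direct evaluation and the Cauchy–Schwarz inequality give
$$q_{\mathcal N\otimes\mathcal N}(M)=16\Big\|\sum_{\mu,\nu}(Z_\mu\otimes Z_\nu)m_{\mu\nu}\Big\|^2,$$
$$q_{\Omega\otimes\mathcal N}(M)=4\sum_\mu s_\mu^{-2}\Big\|\sum_\nu(I\otimes Z_\nu)m_{\mu\nu}\Big\|^2\le\frac{4(1+3\|H\|^2)}{\eta^2}.$$
The same upper bound holds for $q_{\mathcal N\otimes\Omega}$.

By dominated convergence,
$$J(\eta,m)=\mathbb E\Big\|\sum_{\mu,\nu}(Z_\mu\otimes Z_\nu)m_{\mu\nu}\Big\|^2$$
is continuous on the product of $[0,1]$ and the unit sphere. We show that it has no zero there.

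Suppose that $J(\eta,m)=0$. We claim that
$$\sum_{\mu,\nu}(z_\mu\otimes z_\nu)m_{\mu\nu}=0\quad\text{for }z_0=I\text{ and all }z_1,z_2,z_3\in\mathbb C^{2\times2}.\tag{B2}$$
If $\eta=0$, this holds because $(H_1,H_2,H_3)$ has full support among Hermitian triples, and a polynomial vanishing on those vanishes identically. If $\eta>0$, then $e^{i\eta H}$ has full support in $SU(4)$. The sum inside $J$ is a homogeneous polynomial in the entries of this matrix. It therefore vanishes on $U(4)$, and hence on all complex $4\times4$ matrices.

Separate Eq. (B2) by its degree in each of $z_1,z_2,z_3$. This gives $m_{\mu\mu}=0$ for every $\mu$. For $\mu\ne\nu$ it gives
$$(z_\mu\otimes z_\nu)m_{\mu\nu}+(z_\nu\otimes z_\mu)m_{\nu\mu}=0.$$
We may assume $\mu\neq0$ and set $z_\nu=I$. Taking $z_\mu=I$ shows that $m_{\nu\mu}=-m_{\mu\nu}$. Taking $z_\mu=\sigma_j$ then shows that $(\sigma_j\otimes\sigma_j)m_{\mu\nu}=m_{\mu\nu}$ for $j=1,2,3$. The product of these three operators is $-I$, so $m_{\mu\nu}=0$. This contradicts the normalization.

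By compactness, $J\ge c_0$ for an absolute constant $c_0>0$. The map (B1) is then CP for $\delta=c\eta^2$, where
$$c=\min\Big\{\frac12,\ \frac{2c_0}{1+3\,\mathbb E\|H\|^2}\Big\}.\qquad∎$$

## Appendix C: Proof of Result 2

**Theorem 2.** *Let $0<\gamma\le1/100$, $t=1-\gamma$ and $h_-=\frac1{50}e^{1/(45\gamma)}$. Consider noisy QCNNs with nodes $\mathcal D_t\circ\mathcal N_U$.*

*(i) Let $k\ge0$ and $L\ge\frac1{10\gamma}+\log_2(2k+1)$. There are such a network and two states $\rho,\rho'$ with identical $k$-body marginals for which*
$$f(\rho)-f(\rho')\ge\tfrac1{32}\,t^L\,2^{-k/h_-}.$$

*(ii) There is such a network, with the same gate at every node, for which*
$$\max_k\Big|\sum_{|P|>k}c_P\operatorname{Tr}[\rho P]\Big|\ge2^{\Omega(n)},\qquad\rho=|+\rangle\langle+|^{\otimes n}.$$

*Proof.* Let $\psi_\pm=(|01\rangle\pm|10\rangle)/\sqrt2$. Define $U_*$ by
$$|00\rangle\mapsto|00\rangle,\quad\psi_+\mapsto|10\rangle,\quad\psi_-\mapsto|01\rangle,\quad|11\rangle\mapsto|11\rangle .$$
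Take $\tau=\frac12(I+x\sigma_1+z\sigma_3)$. The matrix $\mathcal N_{U_*}(\tau\otimes\tau)$ has off-diagonal entries $\sqrt2\,\tau_{00}\tau_{01}$ and lower diagonal entry $\tau_{11}+\tau_{01}^2$. A noisy tree of these gates therefore acts on identical product inputs by
$$x_{l+1}=\frac t{\sqrt2}\,x_l(1+z_l),\qquad z_{l+1}=t\Big(z_l-\frac{x_l^2}2\Big).\tag{C1}$$
These are polynomial identities, so they also hold for complex $x_0,z_0$.

*Part (i).* We first construct one block that is very sensitive to its input. Let $L_0=\lfloor1/(10\gamma)\rfloor$ and $(x_0,z_0)=(\sin\varphi,\cos\varphi)$. All $x_l$ vanish at $\varphi=0$. Let $\varphi_*$ be the smallest positive angle for which $\max_{l\le L_0}x_l=1/4$. Then $\varphi_*\le\arcsin(1/4)$, so $z_0\ge0.968$.

At this angle $z_l\ge0.8$ for all $l\le L_0$, by induction. Indeed, if this holds up to some $l<L_0$, then Eq. (C1) gives $x_{j+1}\ge\frac54x_j$ for $j\le l$. Hence $\sum_{j\le l}x_j^2\le\frac{16}9x_{l+1}^2\le\frac19$, and
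$$z_{l+1}\ge z_0-(l+1)\gamma-\tfrac12\sum_{j\le l}x_j^2\ge0.968-0.1-\tfrac1{18}>0.8 .$$
It follows that $x_{L_0}=1/4$ and $\varphi_*\le\frac\pi2\sin\varphi_*\le0.4\,(4/5)^{L_0}$.

Let $O_*$ be $\sigma_1$ evolved backwards through these $L_0$ levels. Suppose that a Hermitian $d$-body operator $R$ satisfies $\|R-O_*\|_\infty\le1/16$. Its expectation on the above inputs is a trigonometric polynomial $p(\varphi)$ of degree at most $d$. It satisfies $|p|\le17/16$ and $p(\varphi_*)-p(0)\ge1/8$. Bernstein's inequality $\|p'\|_\infty\le d\|p\|_\infty$ [18] then forces
$$d\ge k_0:=\big\lceil\tfrac14(5/4)^{L_0}\big\rceil\ge10h_- .$$
By duality between the operator and trace norms, there is a Hermitian $\Delta$ with $\|\Delta\|_1=1$ and $\operatorname{Tr}[\Delta O_*]\ge1/16$ that contains only strings of bodyness at least $k_0$.

We now take tensor powers of $\Delta$, as in XOR lemmas for polynomial degree [19]. Let $j$ be the smallest power of two exceeding $k/k_0$, with $j=1$ allowed. Then $j\le1+2k/k_0$. Join the first $j$ blocks by CNOT nodes that retain the control qubit, and use identity gates elsewhere. This gives
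$$\Phi^\dagger(\sigma_1)=t^{\,L-L_0-\log_2j+j-1}\;O_*^{\otimes j}\otimes I .$$

Extend $\Delta^{\otimes j}$ by the maximally mixed state on the unused qubits. The result is traceless and has trace norm one, so it equals $(\rho-\rho')/2$ for two states $\rho,\rho'$. All its strings have bodyness at least $jk_0>k$, so the $k$-body marginals agree. Finally,
$$f(\rho)-f(\rho')\ge t^L(t/16)^j\ge t^L2^{-5j}\ge\tfrac1{32}t^L2^{-k/h_-}.$$

*Part (ii).* Use $U_*$ at every node and take $O=\sigma_3$. Put $a_k=\sum_{|P|=k}c_P\operatorname{Tr}[\rho P]$. Then $\sum_ka_k\zeta^k$ is the value $z_L$ obtained from $(x_0,z_0)=(\zeta,0)$.

Set $\zeta=i$ and write $x_l=iw_l$. The recursion becomes
$$w_{l+1}=\frac t{\sqrt2}w_l(1+z_l),\qquad z_{l+1}=t\Big(z_l+\frac{w_l^2}2\Big).$$
The bounds $w_l\ge0.7$ and $z_l\ge0.49$ hold at $l=1$ and are preserved. They imply $w_{l+1}\ge1.04\,w_l$ and $z_{l+1}\ge0.49\,w_l^2$.

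Thus $b_l=0.49\min\{w_l,z_l\}$ exceeds $2$ after an absolute number of levels. The recursion also gives $b_{l+1}\ge b_l^2$, so $z_L\ge2^{\Omega(n)}$. Some $|a_k|$ is therefore at least $z_L/n$. This $a_k$ is the difference of two consecutive truncation errors, which proves the claim. ∎

A $k$-body observable takes the same value on $\rho$ and $\rho'$, so it errs by at least half the gap on one of them. Moreover, $L$ can be taken logarithmic in $k$. Letting $k\to\infty$ shows that any error bound $C2^{-k/h}$ valid at all depths must have $h\ge h_-$.

Theorem 2 transfers to perturbed QCNNs. The law of $H$ is invariant under unitary conjugation. By Schur's lemma, the average of conjugation by $e^{i\eta H}$ multiplies every traceless operator by a single number $1-\gamma$. For any two-qubit Pauli string $P\ne I$,
$$0<\gamma=\tfrac18\,\mathbb E\,\|[P,e^{i\eta H}]\|_2^2\le2\eta^2\,\mathbb E\|H\|^2,$$
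where $\|\cdot\|_2$ is the Hilbert–Schmidt norm. By independence, the mean of a perturbed QCNN is the noisy QCNN with this $\gamma$ and the same gates $V$. Jensen's inequality then gives both lower bounds in root mean square for small $\eta$, with $h_-\ge e^{\Omega(1/\eta^2)}$.

## Appendix D: Proof of Result 3

Measure each qubit $q$ in a uniformly random Pauli basis, and let $b_q$ be the Bloch vector of the outcome. The snapshot
$$\hat\rho=\bigotimes_q\tfrac12(I+3b_q\cdot\sigma)$$
has mean $\rho$ [13]. Given $0<\varepsilon\le1/2$, set $k=\lceil h\log_2(16/\varepsilon)\rceil$. Define the surrogate $\hat f$ as the average of $\operatorname{Tr}[\hat\rho R_k]$ over $M$ independent snapshots.

**Theorem 3.** *Let $\rho$ be any state.*

*(i) Given the nodes, $\hat f$ can be evaluated with $O(Mnk^2)$ arithmetic operations.*

*(ii) Suppose the QCNN is $\delta$-smooth and independent of the snapshots. If $M\ge108\cdot36^k/\varepsilon^2$, then $\|\hat f-f(\rho)\|_{\rm rms}\le\varepsilon t^L$.*

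*(iii) Let $\delta=\gamma$ and $M\ge8\varepsilon^{-2}(72/\gamma)^{2k}\ln\big(2(4n)^k/\beta\big)$. With probability at least $1-\beta$, the bound $|\hat f-f(\rho)|\le\varepsilon t^L$ holds simultaneously for all noisy QCNNs of rate $\gamma$.*

For fixed $\delta$, these sample sizes are $\operatorname{poly}(1/\varepsilon)$ and $\operatorname{poly}(1/\varepsilon)\log(n/\beta)$.

*Proof.* By Theorem 1, truncation contributes an error of at most $\varepsilon t^L/2$.

*Part (i).* A snapshot is a product of unit-trace operators. Its overlaps with the triples $O_v^{[j]}$ are vectors in $\mathbb R^3$. They obey Eq. (A6) and the first equality of Eq. (A8), with tensor products replaced by products of numbers. Since $\kappa_v$ never decreases toward the root, only the indices $j\le k$ are needed. The cost is $O(k^2)$ per node and snapshot.

*Part (ii).* Fix a snapshot and define
$$p(\zeta)=\operatorname{Tr}\Big[R_k\bigotimes_q\tfrac12(I+\zeta b_q\cdot\sigma)\Big].$$
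This is a polynomial of degree at most $k$ with random coefficients. For $\zeta\in[-1,1]$ the product is a state, so Theorem 1 gives $\|p(\zeta)\|_{\rm rms}\le9t^L$.

A real polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ has absolute value at most $T_k(3)\le6^k$ at $\zeta=3$, where $T_k$ is the Chebyshev polynomial [18]. Apply this to $\mathbb E[\xi\,p(\zeta)]$ for every $\xi$ with $\|\xi\|_{\rm rms}=1$. We obtain $\|p(3)\|_{\rm rms}\le9\cdot6^kt^L$.

Given the nodes, $\hat f$ is an average of $M$ independent unbiased estimates of $\operatorname{Tr}[\rho R_k]$. Therefore
$$\mathbb E(\hat f-f)^2\le t^{2L}\Big(\frac{\varepsilon^2}4+\frac{81\cdot36^k}M\Big)\le\varepsilon^2t^{2L}.$$

*Part (iii).* We first bound the Pauli $\ell_1$ norm of $R_k$. For a node $\mathcal D_t\circ\mathcal N'$ and a unit vector $u\in\mathbb R^3$, write
$$\mathcal N'^\dagger(u\cdot\sigma)=\alpha\cdot\sigma\otimes I+I\otimes\alpha'\cdot\sigma+\sum_{j,m}\tau_{jm}\,\sigma_j\otimes\sigma_m .$$
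This operator has norm at most one, so $\sum\tau_{jm}^2\le1$ and $\sum|\tau_{jm}|\le3$. For unit vectors $e,e'$, the operator $\frac14(e\cdot\sigma\otimes I+I\otimes e'\cdot\sigma)$ has trace norm one. Pairing with it gives $|\alpha|+|\alpha'|\le1$.

Set $\zeta=\gamma/24$, and give an operator $\sum_Pr_PP$ the norm $\sum_P\zeta^{|P|}|r_P|$. This norm is multiplicative under tensor products. Let $\lambda_l$ be the largest norm of $u\cdot O_v$ over unit vectors $u$ and vertices $v$ at level $l$. Then
$$\lambda_0=\sqrt3\,\zeta\le\gamma/12,\qquad\lambda_{l+1}\le t\lambda_l(1+3\lambda_l).$$
Induction gives $\lambda_l\le2\lambda_0t^l$, because $\prod_l(1+6\lambda_0t^l)\le e^{1/2}<2$. Hence, for every choice of nodes,
$$\sum_{|P|\le k}|c_P|\le t^L(24/\gamma)^k .$$

There are at most $(4n)^k$ strings with $|P|\le k$, and each satisfies $|\operatorname{Tr}[\hat\rho P]|\le3^k$. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$ all their empirical means are accurate to $\frac\varepsilon2(\gamma/24)^k$. This event does not involve the nodes. On it, $|\hat f-\operatorname{Tr}[\rho R_k]|\le\varepsilon t^L/2$ for every noisy QCNN. ∎

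**Corollary 1 (Training).** *Consider a classical optimizer that makes $Q$ adaptive queries. Each query specifies a dataset state and a QCNN, and returns one $\pm1$ measurement outcome of $O$. Suppose that for each query, conditionally on some part of the earlier record, the state is fixed and the QCNN is $\delta$-smooth. Given the snapshots of Theorem 3(ii) for each dataset state, the full record of the run can be sampled classically within total variation distance $Q\varepsilon/2$. The additional cost is $O(QMnk^2)$ operations.*

*Proof.* Answer each query with a $\pm1$ coin whose mean is $\hat f$, clipped to $[-1,1]$.

Couple this run to the true one by sharing the optimizer's randomness and one uniform variable in $[0,1]$ per query. In each run, return $+1$ when that variable is at most $(1+\text{mean})/2$. The runs can first differ at a given query only if its variable lies between the two thresholds computed for the query of the true run.

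The true run is independent of the snapshots. Theorem 3(ii), applied conditionally, bounds the probability of this event by $\frac12\mathbb E|\hat f-f|\le\varepsilon/2$. A union bound over the queries completes the proof. ∎

For noisy QCNNs the hypothesis holds for every optimizer, since each specified circuit is $\gamma$-smooth. For noiseless QCNNs, it holds if every gate is multiplied by a fresh $e^{i\eta H}$ after each update, because one can condition on the record just before this step. Parameter-shift circuits are also covered. Indeed,
$$e^{\pm i\pi P/4}e^{i\eta H}V=e^{i\eta H'}e^{\pm i\pi P/4}V,$$
where $H'$ has the same distribution as $H$.
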